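\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\class}{\mathfrak{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cone}{cone}

\title{\bf Receding-Horizon Tullock Games with Company-Specific Estimates:\\ An Exact Condition for Uniqueness over Classes of Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the charging planning game of Maljkovic, Nilsson and Geroliminis when $N\geq2$ ride-hailing companies use their own estimates of demand, abandonment and charging prices. We group the games into classes, each given by a polyhedral cone of admissible disagreements and by bounds on the ratio of fleet size to the abandonment parameter. The horizon, battery model and initial states are unrestricted. We prove that all games in a class have a unique Nash equilibrium if and only if an explicit system of linear matrix inequalities in $N$ unknowns is feasible. For a fixed class with rational data, feasibility also gives a polynomial-time algorithm for approximate equilibria. Otherwise the class contains games with arbitrarily many equilibria, and the same computational problem is PPAD-hard. When estimates may differ by a factor $\kappa$ and the ratios are at most $\rho$, we determine the largest $\kappa$ that guarantees uniqueness. It equals $(2+\sqrt{\rho+3})^2/(\rho+1)$ for two companies and $1+\Theta(1/\sqrt{N(1+\rho)})$ in general.
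\end{abstract}

\section{Introduction}

An operator of an electric ride-hailing fleet has to decide when to take vehicles off the road and charge them. The decision rests on forecasts of demand and electricity prices, and on what the competitors will do. A receding-horizon scheme accounts for both by computing a Nash equilibrium (NE) over a planning horizon and applying its first input. For this to define a feedback law without a selection rule, the equilibrium has to be unique. Competing companies have different data, fares and energy contracts, so it matters how much disagreement uniqueness can survive.

Maljkovic, Nilsson and Geroliminis~\cite{MNG} modeled this problem by lossy Tullock contests coupled through battery dynamics. Their main theorem gives a unique NE for two companies with identical estimates, and they leave open the cases of more companies and of different estimates. Their later work~\cite{MNG2} covers any number of players, with a common prize and loss parameter at each stage. Both papers verify Rosen's sufficient condition~\cite{Rosen}; see~\cite{Goodman,XZZ} for related arguments. With player-specific values, proportional allocation games can have several equilibria~\cite{FLZ}. The closest quantitative results we know are due to Ghosh~\cite{Ghosh}. For lottery Blotto games, he gives sharp uniqueness bounds in terms of equilibrium winning probabilities, as well as convergence results for best-response dynamics under similar values. For congestion games with user-specific affine delays, which have the form of our charging costs, he shows that these dynamics converge up to a sharp slope ratio of $1+4/\sqrt N+O(1/N)$. Equilibria of such congestion games are PPAD-hard to compute when slopes are unrestricted~\cite{KW}. Monotonicity and uniqueness over classes of congestion games are studied in~\cite{Harks}, and complexity thresholds for Cournot competition in~\cite{HM}.

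In this paper, we address both open cases of~\cite{MNG} together. Theorem~\ref{th:main} gives a necessary and sufficient condition for every game in a class of markets to have a unique NE. Theorems~\ref{th:comp} and~\ref{th:hard} show that the same condition separates polynomial-time computation from PPAD-hardness. Theorem~\ref{th:kappa} turns it into an exact tolerance for disagreement. Because of the Tullock terms, the margin $\kappa-1$ is smaller than the affine one above by a factor of order $\sqrt{1+\rho}$. Sufficiency follows Rosen's approach. Most of the work goes into necessity, which we prove within the battery model of~\cite{MNG}, without additional constraints or cost terms. Necessity is a statement about classes: a particular game may have a unique NE although its class fails the condition. To our knowledge, neither the characterization nor the tolerance was known.

Section~\ref{sec:model} describes the market and the classes of games. Section~\ref{sec:NE} contains the results and their proofs. Section~\ref{sec:example} evaluates the tolerance for the case study of~\cite{MNG}, and Section~\ref{sec:concl} concludes.

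\textit{Notation:} We write $\Z_T=\{0,\dots,T-1\}$, $\one$ for the all-ones vector, $\col$ for concatenation, and $\cone\mc W$ for the non-negative combinations of a set $\mc W$. For a square matrix $M$, not necessarily symmetric, $M\succeq0$ means $d^TMd\geq0$ for all $d$, and $M\succ0$ means strict inequality for $d\neq0$. In statements about running time, all data are rational and written in binary.

\section{Model}\label{sec:model}

We use the fleet model of~\cite{MNG} with companies $i\in\mc I=\{1,\dots,N\}$, $N\geq2$. Company $i$ owns a divisible fleet of size $X_i>0$. In interval $k\in\Z_T$ it has $x_i^j[k]$ vehicles at battery level $j\in\Z_m$ and sends $u_i^j[k]\in[0,x_i^j[k]]$ of them to charge. From a given initial state, the fleet evolves as follows.
\begin{enumerate}
\item Charging vehicles move from level $j$ to level $j^+=\min\{j+1,m-1\}$.
\item The other vehicles at level $0$ are parked and stay there.
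\item The other vehicles at level $j\geq1$ operate. A fraction $\alpha_i^j\in[0,1]$ of them stays at level $j$, and the rest move to level $j-1$.
\end{enumerate}
The number of operating vehicles is $\phi_i[k]=\sum_{j\geq1}(x_i^j[k]-u_i^j[k])$. Let $\bP_i$ and $\bU_i$ collect all $\phi_i[k]$ and $u_i^j[k]$. The feasible plans $\bZ_i=(\bP_i,\bU_i)$ form a nonempty compact polytope $\mc Z_i$, on which $\bP_i$ is an affine function of $\bU_i$. We set $\mc Z=\prod_i\mc Z_i$.

\subsection{Problem statement}

Company $i$ uses positive estimates $\beta_i[k]$, $\varepsilon_i[k]$ and $q_i^j[k]$ of the market revenue, the abandonment parameter and the slope of the charging price. With $\sigma[k]=\sum_l\phi_l[k]$, it maximizes
\begin{equation}\label{eq:J}
\bJ_i(\bZ)=\sum_{k\in\Z_T}\frac{\beta_i[k]\phi_i[k]}{\sigma[k]+\varepsilon_i[k]}-\sum_{k\in\Z_T}\sum_{j\in\Z_m}q_i^j[k]\,u_i^j[k]\sum_{l\in\mc I}u_l^j[k]
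\end{equation}
over $\mc Z_i$. We call this game $\mc G$. The game of~\cite{MNG} is the case $N=2$ with estimates independent of $i$.

\begin{definition}[Equilibrium]
A point $\bZ\in\mc Z$ is a $\xi$-NE if $\bJ_i(\bZ_i',\bZ_{-i})\leq\bJ_i(\bZ)+\xi$ for all $i\in\mc I$ and $\bZ_i'\in\mc Z_i$. A NE is a $0$-NE.
\end{definition}

\begin{definition}[Class of markets]\label{def:class}
Let $\mc W\subset\R^N_{>0}$ be finite with $\one\in\mc W$, and let $\rho\in\R^N_{>0}$. The class $\class(\mc W,\rho)$ consists of all games $\mc G$, with any $T$, $m$, $\alpha_i^j$ and initial states, such that
\[
X_i\leq\rho_i\min_l\varepsilon_l[k],\qquad
\col\Bigl(\frac{\beta_l[k]}{(\sigma+\varepsilon_l[k])^2}\Bigr)_{l\in\mc I}\in\cone\mc W,\qquad
\col(q_l^j[k])_{l\in\mc I}\in\cone\mc W
\]
for all $i,j,k$ and all $\sigma\in[0,\sum_lX_l]$.
\end{definition}

If the companies agree on $\varepsilon[k]$, the middle requirement is just $\col(\beta_l[k])_l\in\cone\mc W$. The assumption $\one\in\mc W$ is a normalization, since dividing $\bJ_i$ by a positive constant does not change the equilibria. We ask for which classes uniqueness is guaranteed.

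\section{Characterizing uniqueness}\label{sec:NE}

The relevant market shares form the polytope $\mc P=\{p\in\R_+^N\mid p_i\leq\rho_i(1-\one^Tp)\ \forall i\}$. It is the image of the box $\prod_i[0,\rho_i]$ under $y\mapsto y/(1+\one^Ty)$. This map sends segments to segments, so $\mc P$ is the convex hull of the points $p^S$, $S\subseteq\mc I$, where
\[
p_i^S=\frac{\rho_i}{1+\sum_{l\in S}\rho_l}\quad(i\in S),\qquad p_i^S=0\quad(i\notin S).
\]
Define $M(w,p)=\diag(w)\bigl(I+(\one-2p)\one^T\bigr)$. Our condition is
\begin{equation}\label{eq:R}
\exists\,e\in\R^N_{>0}:\qquad\diag(e)M(w,p^S)\succeq0\quad\text{for all }w\in\mc W,\ S\subseteq\mc I.
\end{equation}
Since $M$ is linear in $w$ and affine in $p$, these inequalities extend to all $w\in\cone\mc W$ and $p\in\mc P$.

\begin{lemma}\label{lem:psi}
Let $w\in\R^N_{>0}$, $a=\one-2p$, and
\[
\Psi(w,a)=\Bigl(\sum_iw_ia_i^2\Bigr)^{1/2}\Bigl(\sum_i1/w_i\Bigr)^{1/2}-\sum_ia_i-2.
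\]
Then $M(w,p)\succeq0$ if and only if $\Psi(w,a)\leq0$, and $M(w,p)\succ0$ if and only if $\Psi(w,a)<0$. Moreover, if $M(w,p)\succeq0$ for all $p\in\mc P$, then $M(w,0)\succ0$.
\end{lemma}
\begin{proof}
Put $z_i=\sqrt{w_i}\,d_i$, $g_i=\sqrt{w_i}\,a_i$ and $h_i=1/\sqrt{w_i}$. Then $d^TMd=\|z\|^2+(g^Tz)(h^Tz)$. For $N\geq2$, the least eigenvalue of $(gh^T+hg^T)/2$ is $(g^Th-\|g\|\|h\|)/2$. The minimum over unit vectors $z$ is therefore $-\Psi/2$.

For the last claim, suppose $\Psi(w,\one)=0$. Then $w$ is not constant, so its smallest entry $w_i$ satisfies $w_i^2\sum_l1/w_l<\sum_lw_l$. This says that $\partial\Psi/\partial a_i<0$ at $a=\one$. Raising $p_i$ slightly from $p=0$ gives a point of $\mc P$ with $\Psi>0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
Every game in $\class(\mc W,\rho)$ has exactly one Nash equilibrium if and only if~\eqref{eq:R} holds.
\end{theorem}
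\begin{proof}
Group the variables by $k$ for $\phi$ and by $(k,j)$ for $u$. The Jacobian of $\col(-\nabla_{\bZ_i}\bJ_i)_i$ is then block diagonal. Differentiating~\eqref{eq:J} shows that the block for $(u_i^j[k])_i$ is $M(\col(q_i^j[k])_i,0)$, and that the block for $(\phi_i[k])_i$ is
\begin{equation}\label{eq:block}
M(w,p),\qquad w_i=\frac{\beta_i[k]}{(\sigma[k]+\varepsilon_i[k])^2},\qquad p_i=\frac{\phi_i[k]}{\sigma[k]+\varepsilon_i[k]}.
\end{equation}
All diagonal entries are positive, so $\bJ_i$ is concave in $\bZ_i$. A game with continuous payoffs, concave in the own strategy, on nonempty compact convex sets has a NE~\cite[Th.~1]{Rosen}.

Assume~\eqref{eq:R}. With $\varepsilon=\min_l\varepsilon_l[k]$, the vector $p$ in~\eqref{eq:block} satisfies
\[
p_i\leq\frac{\rho_i\varepsilon}{\sigma[k]+\varepsilon}\leq\rho_i(1-\one^Tp),
\]
so $p\in\mc P$. Let $F=\col(-e_i\nabla_{\bZ_i}\bJ_i)_i$. The $\phi$-blocks of its Jacobian are positive semidefinite on $\mc Z$. The $u$-blocks are constant, and they are positive definite by Lemma~\ref{lem:psi}. Integrating along a segment gives $(F(\bZ)-F(\bZ'))^T(\bZ-\bZ')\geq\mu_0\|\bU-\bU'\|^2$ for some $\mu_0>0$. Since $\bP$ is affine in $\bU$, there is $\mu>0$ with
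\begin{equation}\label{eq:mono}
(F(\bZ)-F(\bZ'))^T(\bZ-\bZ')\geq\mu\|\bZ-\bZ'\|^2\qquad\text{for all }\bZ,\bZ'\in\mc Z.
\end{equation}
By concavity, $\bZ$ is a NE exactly when $F(\bZ)^T(\bZ'-\bZ)\geq0$ for all $\bZ'\in\mc Z$. For two equilibria, the left side of~\eqref{eq:mono} is thus non-positive, and they coincide.

The converse is Theorem~\ref{th:hard}(i) below.
\end{proof}

No constraint qualification is used. Under~\eqref{eq:R}, the receding-horizon feedback is therefore well defined at every state, including states with empty battery levels.

\subsection{Computing the equilibrium}

\begin{theorem}\label{th:comp}
Let~\eqref{eq:R} hold and let $\mc G\in\class(\mc W,\rho)$.
\begin{enumerate}
\item[(i)] If $L_F$ is a Lipschitz constant of $F$ on $\mc Z$ and $0<\gamma<2\mu/L_F^2$, the simultaneous projected updates $\bZ_i\leftarrow\Pi_{\mc Z_i}[\bZ_i+\gamma e_i\nabla_{\bZ_i}\bJ_i(\bZ)]$ converge linearly to the NE from any feasible point.
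\item[(ii)] For fixed rational $\mc W$ and $\rho$, a $\xi$-NE can be computed in time polynomial in the encoding lengths of $\mc G$ and $\xi>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:mono} and non-expansiveness of projections, the update in (i), a weighted form of the one in~\cite{MNG}, contracts with factor $(1-2\gamma\mu+\gamma^2L_F^2)^{1/2}$. Its fixed point is the NE.

For (ii), condition~\eqref{eq:R} is semialgebraic over the rationals, so we may fix a real algebraic solution $e$. We can take $\mu_0$ to be a constant of the class times $\min q_i^j[k]$. Hence $1/\mu$, $L_F$ and $\max\|F\|$ are at most exponential in a polynomial of the input length. Rounding $e$ to polynomially many bits therefore keeps $F$ monotone on $\mc Z$.

For a monotone Lipschitz map that can be evaluated in polynomial time, the ellipsoid method finds $\bZ$ with $F(\bZ)^T(\bZ'-\bZ)\geq-\xi'$ for all $\bZ'\in\mc Z$, in time polynomial in the description of $\mc Z$, $\log L_F$ and $\log(\max\|F\|/\xi')$. This is~\cite[Th.~1.5]{AFSZ}, applied in the affine hull of $\mc Z$. With $\xi'=\xi\min_ie_i$, concavity shows that $\bZ$ is a $\xi$-NE.
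\end{proof}

\subsection{The exact tolerance for disagreement}

In this subsection all $\rho_i$ equal one number $\rho$, and $\mc W=\{1,\kappa\}^N$ with $\kappa\geq1$. Then $\cone\mc W=\{w\geq0\mid\max_iw_i\leq\kappa\min_iw_i\}$. The ratio $(\sigma+\varepsilon_i)/(\sigma+\varepsilon_l)$ is monotone in $\sigma$. So the cone requirements of Definition~\ref{def:class} hold whenever each of $\beta_i[k]$, $\beta_i[k]/\varepsilon_i[k]^2$ and $q_i^j[k]$ varies across companies by a factor of at most $\kappa$.

\begin{theorem}\label{th:kappa}
For this class,~\eqref{eq:R} holds if and only if $\kappa\leq\kappa^*(N,\rho)$. Here $\kappa^*$ is the largest $\kappa$ such that, for all $n,s\in\{0,\dots,N\}$,
\begin{equation}\label{eq:kappa}
\Bigl(N+n(\kappa-1)-c_s\bigl[s+(\kappa-1)\max\{s+n-N,0\}\bigr]\Bigr)\Bigl(N-n+\frac n\kappa\Bigr)\leq\Bigl(N+\frac2{1+s\rho}\Bigr)^2,
\end{equation}
where $c_s=4\rho(1+(s-1)\rho)/(1+s\rho)^2$. With $\eta=1/(1+\rho)$,
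\[
\kappa^*(2,\rho)=\frac{(2+\sqrt{\rho+3})^2}{\rho+1},\qquad
4\sqrt{\frac\eta N}\leq\kappa^*(N,\rho)-1\leq6\sqrt{\frac\eta N}+\frac{36\eta}N.
\]
\end{theorem}
\begin{proof}
The feasible vectors $e$ form a convex cone invariant under permutations, so it suffices to test $e=\one$. The cones $\cone\mc W$ grow with $\kappa$, so the admissible $\kappa$ form a closed interval.

Let $w$ have $n$ entries equal to $\kappa$, let $|S|=s$, and let $a=\one-2p^S$. Then $2+\sum_ia_i=N+2/(1+s\rho)$ and $\sum_iw_ia_i^2=\sum_iw_i-c_s\sum_{i\in S}w_i$. The last expression is largest when $S$ holds the smallest weights. Lemma~\ref{lem:psi} now gives~\eqref{eq:kappa}.

For the bounds, note that
\[
\sum_iw_i\sum_i\frac1{w_i}=N^2+n(N-n)\frac{(\kappa-1)^2}\kappa,\qquad\frac N\kappa\leq\sum_i\frac1{w_i}\leq N.
\]
For $p\in\mc P$ and $p_0=1-\one^Tp$, this yields
\[
\sum_iw_ia_i^2\sum_i\frac1{w_i}-(N+2p_0)^2\leq\frac{N^2(\kappa-1)^2}{4\kappa}-\frac{4N}\kappa\Bigl(p_0+\sum_ip_i(1-p_i)\Bigr).
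\]
The last bracket equals $1-\sum_ip_i^2\geq1-\max_ip_i\geq\eta$, which proves the lower bound. For the upper bound take $s=1$ and $n=\lfloor N/2\rfloor$, so that $c_1=4\eta(1-\eta)$ and $n(N-n)\geq2N^2/9$. Then~\eqref{eq:kappa} implies
\[
\frac{2N^2}9\,\frac{(\kappa-1)^2}\kappa\leq c_1N+4\eta N+4\eta^2\leq8\eta N.
\]
Thus $(\kappa-1)^2\leq z^2\kappa$ with $z=6\sqrt{\eta/N}$, and so $\kappa-1\leq z+z^2$.

For $N=2$, symmetry leaves only $w=(\kappa,1)$ to check. At the vertex $a=(1,2\eta-1)$, the inequality $\Psi\leq0$ reads $\kappa+(2\eta-1)^2/\kappa\leq2+12\eta$. For $\kappa\geq1$ this means $\kappa\leq1+6\eta+4\sqrt{\eta(1+2\eta)}$, which is the stated value and is less than $7+4\sqrt3$. The vertex $(2\eta-1,1)$ has no larger $\Psi$. The other two vertices have $a=(t,t)$ with $0<t\leq1$. There $\Psi=t(\sqrt\kappa+1/\sqrt\kappa-2)-2$, which is non-positive for $\kappa\leq7+4\sqrt3$.
\end{proof}

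Since $\kappa^*>1$, the case $\kappa=1$ recovers the main theorem of~\cite{MNG} and its extension to $N$ companies.

\subsection{Simulating quadratic games by fleets}

To prove necessity, we show that fleets can reproduce certain quadratic games. In these games, company $i$ chooses $t_i\in[-1,1]^n$ and minimizes a cost. A \emph{probe} consists of a nonzero $w\in\cone\mc W$, a point $y\in\prod_i(0,\rho_i)$, and, for each company, a linear form $\ell_i=d_it_{i,v_i}$ in one of its variables. With $f_i(y)=y_i/(1+\one^Ty)$, let
\[
K(w,y)=\bigl[-w_i\,\partial_i\partial_lf_i(y)\bigr]_{i,l}=\frac{M\bigl(w,\,y/(1+\one^Ty)\bigr)}{(1+\one^Ty)^2}.
\]
The probe costs company $i$ the amount $\frac12K_{ii}\ell_i^2+\sum_{l\neq i}K_{il}\ell_i\ell_l$. In a \emph{probe game}, the cost $Q_i(t)$ is the sum of these amounts over $R\geq1$ probes, plus an arbitrary linear function of $t_i$.

\begin{lemma}[Simulation]\label{lem:sim}
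For every probe game and every $\xi>0$, there are a game $\mc G\in\class(\mc W,\rho)$ and affine surjections $\tau_i:\mc Z_i\to[-1,1]^n$ with the following property. For any sets $\Theta_i\subseteq[-1,1]^n$, if $\bZ$ is a $\xi$-NE of $\mc G$ restricted to $\prod_i\tau_i^{-1}(\Theta_i)$, then $(\tau_i(\bZ_i))_i$ is a $17\xi$-NE of the probe game restricted to $\prod_i\Theta_i$.

The parameters $\alpha^j$, $\varepsilon[k]$ and $q^j[k]$ of $\mc G$ are common to all companies. If the class is fixed, the points $y$ come from a fixed finite set, and all $w$ and $d$ are bounded by a constant, then $\mc G$ can be built in time polynomial in $1/\xi$ and the size of the probe game.
\end{lemma}
\begin{proof}
Each variable will be one charging decision of one cohort of vehicles. The battery level records this decision, and prices and demand enforce all later behavior.

\emph{Step 1: Layout.} Let $\delta>0$ be small, to be fixed in Step 2, and set
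\begin{gather*}
C=Nn,\qquad B=\lceil\max\{16,4R,\delta^{-6}\}\rceil,\qquad E=B+R,\\
k_1=2C+2E,\qquad k_2=k_1+E,\qquad m=4k_2(C+1),\qquad T=k_2+m.
\end{gather*}
Let $X_i=\rho_i$ and number the pairs $(i,v)$ by $c\in\Z_C$. Cohort $c=(i,v)$ consists of $X_i/n$ vehicles of company $i$ that start at level $j_c=4k_2(c+1)$. Up to time $k_2$, under any plan, it stays in the zone $[j_c-2k_2,j_c+k_2]$. These zones are disjoint and avoid levels $0$ and $m-1$.

Define the \emph{branch levels} $h_c^+=j_c+2E+2$ and $h_c^-=j_c-k_1$. For a branch level $h$ and $0\leq s\leq E$, let $I_s(h)=[h-2E-s,\,h+s]$. The windows $I_E(h_c^+)$ and $I_E(h_c^-)$ are disjoint and lie in the zone of $c$. Put $\alpha^j=1/2$ if $j\in(h-E,h]$ for a branch level $h$, and $\alpha^j=0$ otherwise.

The following nodes $(k,j)$ are \emph{open}, and all others are \emph{closed}:
\begin{itemize}
\item the \emph{choice nodes} $(c,\,j_c-c)$;
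\item the \emph{ladder nodes} $(k,\,h_c^+-k_1+k)$ for $C\leq k<k_1$;
\item for each branch level $h$ and $B\leq s<E$, the nodes $(k_1+s,j)$ with $\vartheta_{h,s}\leq j\leq h+s$, where the threshold $\vartheta_{h,s}\in[h-s,h+s+1]$ is chosen below.
\end{itemize}
The $R$ intervals $k_1+B,\dots,k_2-1$ are the \emph{contest intervals}, one for each probe.

The \emph{prescribed plan} $\bZ_i(t_i)$ charges the fraction $(1+t_{iv})/2$ of cohort $(i,v)$ at its choice node. It charges all vehicles at open nodes with $k\geq C$, and none at closed nodes. Before time $k_1$, its vehicles operate only at levels with $\alpha^j=0$. Those that charge at the choice node reach the ladder at time $C$ and are at $h_c^+$ at time $k_1$. The others are then at $h_c^-$.

For an arbitrary plan and $c=(i,v)$, set $\tau_{iv}(\bZ_i)=2n\,u_i^{j_c-c}[c]/X_i-1$. This lies in $[-1,1]$, because only cohort $c$ can reach its choice node. Also $\tau_i(\bZ_i(t_i))=t_i$.

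\emph{Step 2: Revenue of prescribed plans.} Follow a unit mass from $(k_1,h)$. In the next $B$ intervals it drops by a Binomial$(B,1/2)$ number of levels, so each level then holds at most $B^{-1/2}$. By Chebyshev's inequality, the mass that drops fewer than $R$ levels is at most $4/B\leq B^{-1/2}$.

The remaining mass lies in $(h-E,h]$ in every contest interval. In such an interval, a level receives either the mass of the level below it, or half the mass of each of at most two levels. Hence the largest amount of this remaining mass on one level never increases. Altogether, no level holds more than $2B^{-1/2}$ in a contest interval, whatever the earlier thresholds are. We can therefore choose the thresholds in order of time so that the operating fraction is within $2B^{-1/2}$ of any given target in $[0,1]$.

For a given probe and $c=(i,v)$, take the target of branch $h_c^\pm$ to be $(y_i\pm n\delta d_i)/X_i$ if $v=v_i$, and $y_i/X_i$ otherwise. These lie in $[0,1]$ for small $\delta$. Under prescribed plans, the interval of the probe then has
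\[
\phi_i[k]=y_i+\delta\ell_i+O(\delta^3).
\]
In that interval put $\varepsilon[k]=1$ and $\beta_i[k]=w_i/\delta^2$. With $\ell=\col(\ell_l)_l$, Taylor's theorem gives company $i$ the revenue
\[
\delta^{-2}w_if_i(y)+\delta^{-1}w_i\nabla f_i(y)^T\ell+\tfrac12w_i\ell^T\nabla^2f_i(y)\ell+O(\delta).
\]
The quadratic terms that involve $\ell_i$ sum to minus the cost of the probe.

Let $\hat\bJ_i(\bP)$ be the total revenue of company $i$ in the contest intervals, plus $\sum_{c\in\Z_C}g_c\phi_i[c]$. Under prescribed plans, this last sum is a constant minus $\sum_vg_{(i,v)}X_it_{iv}/(2n)$. So the numbers $g_c$ can produce any linear term in $t_i$, separately for each company. We choose $\delta$ and the $g_c$ so that
\begin{equation}\label{eq:taylor}
\bigl|\hat\bJ_i(\bP(t))+Q_i(t)-\psi_i(t_{-i})\bigr|\leq\xi
\end{equation}
for all $t$ and some functions $\psi_i$. Let $L>\max_c|g_c|$ be a Lipschitz constant of all $\hat\bJ_i$ on $\bP\geq0$ in the maximum norm.

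\emph{Step 3: A linear reward.} Give each operating vehicle the reward $r_k$ in interval $k$, where $r_k=1$ for $k\geq k_2$ and $r_k=0$ for $C\leq k<k_2$. The rewards for $k<C$ are set below. The value of a single vehicle that may charge only at open nodes is given by $V_T=0$ and
\[
V_k(j)=\begin{cases}\max\{O_k(j),V_{k+1}(j+1)\}&\text{if $(k,j)$ is open,}\\O_k(j)&\text{otherwise.}\end{cases}
\]
Here $O_k(j)=r_k+\alpha^jV_{k+1}(j)+(1-\alpha^j)V_{k+1}(j-1)$ for $j\geq1$, and $O_k(0)=V_{k+1}(0)$. We claim that charging is strictly better at every open node with $k\geq C$.

First, $V_{k_2}(j)$ is the expectation of the minimum of $m$ and the time needed to descend from $j$ to $0$. This time equals $j<m$ with positive probability, and each further level adds at least one interval. So $V_{k_2}$ is strictly increasing.

Next let $k=k_1+s$ with $0\leq s<E$, and suppose $V_{k+1}$ is strictly increasing on $I_{s+1}(h)$. For $j\in I_s(h)$,
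\[
V_{k+1}(j-1)\leq O_k(j)<V_{k+1}(j)<V_{k+1}(j+1).
\]
Thus charging is strictly better at the open levels of $I_s(h)$. These form an upper segment, possibly empty, so $V_k$ is strictly increasing on $I_s(h)$. Backward induction proves the claim for the contest intervals.

It follows that $V_{k_1}(j)<V_{k_1}(h_c^+)$ for all $j<h_c^+$. For $j\in I_0(h_c^+)$ this was just shown. From a lower $j$, a vehicle is below $h_c^+-E$ at time $k_2$, whereas one from $h_c^+$ is not. A vehicle that operates at a ladder node is below $h_c^+$ at time $k_1$, so the claim holds for ladder nodes too.

Now put $r_c=V_{k_1}(h_c^+)-V_{k_1}(h_c^-)>0$. Both branches of cohort $c$ operate at all times $c<k<C$, so the two actions at its choice node have equal value. All $V_k(j)$ with $k\geq C$ are multiples of $2^{k-T}$. Hence the strict gaps in the claim, and all $r_c$, are at least $2^{-T}$. Also $0\leq V_k(j)\leq T^2$.

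For any plan, telescoping $\sum_jV_k(j)x_i^j[k]$ gives the usual dynamic programming identity
\[
\sum_kr_k\phi_i[k]=V_i^*-\sum_{k,j}\Bigl[\bigl(V_k(j)-O_k(j)\bigr)\bigl(x_i^j[k]-u_i^j[k]\bigr)+\bigl(V_k(j)-V_{k+1}(j^+)\bigr)u_i^j[k]\Bigr],
\]
where $V_i^*=\sum_jV_0(j)x_i^j[0]$. Let $\omega_i'$ be the sum of $x_i^j[k]-u_i^j[k]$ over open nodes with $k\geq C$. Let $\omega_i''$ be the sum of $u_i^j[k]$ over closed nodes, and put $\omega_i=\omega_i'+\omega_i''$. Then
\begin{equation}\label{eq:lin}
\sum_kr_k\phi_i[k]\leq V_i^*-2^{-T}\omega_i'+T^2\omega_i'',
\end{equation}
and prescribed plans earn exactly $V_i^*$.

Compare $\bZ_i$ with the prescribed plan for $\tau_i(\bZ_i)$. The two charge equal amounts at choice nodes. The difference of their states therefore evolves by the stochastic matrices of the rule ``charge exactly at open nodes with $k\geq C$'', and each unit counted in $\omega_i$ adds a vector of $\ell_1$-norm at most $2$. Consequently,
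\begin{equation}\label{eq:close}
\|\bP_i-\bP_i(\tau_i(\bZ_i))\|_\infty\leq2\omega_i.
\end{equation}

\emph{Step 4: Remaining parameters.} Let $\lambda=2^{T+2}L$, and let $g_k=0$ for $k\geq C$. Then $\lambda r_k+g_k\geq0$. Outside the contest intervals, give all companies $\varepsilon[k]=\bar\varepsilon$ and $\beta[k]=1+\bar\varepsilon(\lambda r_k+g_k)$. With $X=\sum_lX_l$, the revenue per operating vehicle differs from $\lambda r_k+g_k$ by at most $(1+(\lambda r_k+g_k)X)/\bar\varepsilon$. Choose $\bar\varepsilon\geq1$ so large that the total error is at most $\xi$ for each company.

At open nodes put $q^j[k]=\xi/(TX^2)$. A prescribed plan then pays at most $\xi$ for charging, whatever the rivals do. At closed nodes put $q^j[k]=\bar q=mT(\lambda T^2+4L)^2/(4\xi)$. By Cauchy--Schwarz, any plan pays at least
\[
\bar q\,(\omega_i'')^2/(mT)\geq(\lambda T^2+4L)\omega_i''-\xi.
\]
The resulting game belongs to $\class(\mc W,\rho)$. Using~\eqref{eq:lin}, we get for all $\bZ$ and $t_i'$
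\begin{align*}
\bJ_i(\bZ)&\leq\lambda V_i^*+\hat\bJ_i(\bP)-4L\omega_i+2\xi,\\
\bJ_i(\bZ_i(t_i'),\bZ_{-i})&\geq\lambda V_i^*+\hat\bJ_i(\bP_i(t_i'),\bP_{-i})-2\xi.
\end{align*}

\emph{Step 5: Equilibria.} Let $\bZ$ be a restricted $\xi$-NE and $t_i=\tau_i(\bZ_i)$. For every $t_i'\in\Theta_i$,
\begin{equation}\label{eq:dev}
\hat\bJ_i(\bP_i(t_i'),\bP_{-i})\leq\hat\bJ_i(\bP)-4L\omega_i+5\xi.
\end{equation}
Taking $t_i'=t_i$ and using~\eqref{eq:close} gives $2L\omega_i\leq5\xi$ for every $i$. Replacing each $\bP_l$ by $\bP_l(t_l)$ thus changes each of the two values of $\hat\bJ_i$ in~\eqref{eq:dev} by at most $5\xi$. With~\eqref{eq:taylor}, we obtain $Q_i(t)\leq Q_i(t_i',t_{-i})+17\xi$.

Under the boundedness assumptions, $1/\delta=O(n+R/\xi)$ suffices. So $m$ and $T$ are polynomial. The thresholds, the values $V_k(j)$ and all parameters are computed exactly with polynomially many bits.
\end{proof}

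\subsection{Multiplicity and hardness}

The first step below is the separation argument familiar from diagonal stability~\cite{BBP}. The reduction makes one company copy another, an idea known from imitation games~\cite{MT}.

\begin{theorem}\label{th:hard}
Suppose that~\eqref{eq:R} fails.
\begin{enumerate}
\item[(i)] For every $n$, some game in $\class(\mc W,\rho)$ has at least $2^n$ Nash equilibria.
\item[(ii)] For fixed rational $\mc W$ and $\rho$, finding a $\xi$-NE, given $\mc G\in\class(\mc W,\rho)$ and $\xi>0$, is PPAD-hard.
\end{enumerate}
Both statements hold even if $\alpha^j$, $\varepsilon[k]$ and $q^j[k]$ are common to all companies.
\end{theorem}
\begin{proof}
Let $\mc H$ be the convex cone of finite sums of matrices $\diag(d)K(w,y)\diag(d)$. We claim that some $H\in\mc H$ has $H\one<0$ in every entry. Otherwise, separation from the open negative orthant gives $e\geq0$, $e\neq0$, with $e^TH\one\geq0$ on $\mc H$. This means $d^T\diag(e)K(w,y)d\geq0$ for all $d,w,y$. By continuity, $\diag(e)M(w,p)\succeq0$ on $\mc W\times\mc P$. If $e_l=0<e_i$, the vector with $d_i=1$, $d_l=-3$ and zeros elsewhere gives $d^T\diag(e)M(\one,0)d=-e_i<0$. So $e>0$, and~\eqref{eq:R} would hold.

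Fix such an $H$. For a rational class, we may take its probes rational. Using these probes once for each coordinate $v$ gives a probe game with
\[
\partial Q_i/\partial t_{iv}=(Ht^v)_i,\qquad t^v=\col(t_{lv})_l.
\]

\emph{(i)} Choose $\theta\in(0,1)$ and $c_0>0$ with $Hz\leq-c_0\one$ for $z\in[1-\theta,1]^N$. Apply Lemma~\ref{lem:sim} with $17\xi<c_0\theta$. For $s\in\{-1,1\}^n$, restrict every company by $s_v\tau_{iv}(\bZ_i)\geq1-\theta$ for all $v$. The restricted game is concave, so it has a NE $\bZ^s$. Let $t$ be its image under $\tau$. Moving $t_{iv}$ to $s_v$ lowers $Q_i$ by at least $c_0|s_v-t_{iv}|$, so $|s_v-t_{iv}|\leq17\xi/c_0<\theta$. The added constraints are thus slack, and by concavity $\bZ^s$ is a NE of $\mc G$. Different $s$ give different equilibria.

\emph{(ii)} Rubinstein~\cite{Rub} proved that, for some constant $\xi_0>0$, finding a $\xi_0$-NE of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$ is PPAD-hard. Encode the mixed strategy of player $v$ by $z_v\in[-1,1]$. The task is then to find $z\in[-1,1]^n$ with
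\begin{equation}\label{eq:poly}
(Az+b)_v(z_v-z')\leq\xi_0\qquad\text{for all $v$ and }z'\in[-1,1],
\end{equation}
where $A$ and $b$ have bounded entries, and $A$ has at most three nonzero entries in each row and column.

We first modify $H$. A probe with only one nonzero $d_i$ adds any desired positive amount to $H_{ii}$. The matrix $D=\diag(-H\one)$ has positive diagonal and $(H+D)\one=0$. Expanding $\det(H+D)=0$ in principal minors of $H$ shows that one of them is negative. Add a small $\nu I$, with $\nu>0$ rational, so that this minor stays negative and no principal minor vanishes. Take a minimal index set with a negative minor and rename it $\{1,\dots,N'\}$. The diagonal is positive, so $N'\geq2$. Set $d_l=0$ for $l>N'$ in all probes, and restrict $H$ to the first $N'$ indices.

By minimality, the submatrix $H'$ on $\{2,\dots,N'\}$ has only positive principal minors. Let $\zeta$ solve $\zeta_1=1$ and $(H\zeta)_i=0$ for $i\geq2$. Then $(H\zeta)_1=\det H/\det H'<0$, so we can raise $H_{11}$ until $H\zeta=0$. Since $H_{11}>0$, some other entry of $\zeta$ is nonzero, say $\zeta_2$. Multiply $d_i$ by $\zeta_i$ in all probes whenever $\zeta_i\neq0$. This preserves the signs of principal minors, and lets us assume
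\[
H\zeta=0,\qquad\zeta\in\{0,1\}^{N'},\qquad\zeta_1=\zeta_2=1.
\]
Both $H_{11}$ and $H_{22}$ still contain a positive contribution from single-company probes.

Next we build a one-way coupling. Take $y,y'$ with entries below $1$, with $y_1>y_2$ and $y_1'=y_2'$. Take $w,w'$ to be multiples of $\one$, and put $K=K(w,y)$ and $K'=K(w',y')$. Then $0<K_{12}<K_{21}$ and $0<K_{12}'=K_{21}'$. Scale $w$ and $w'$ so that $K_{21}'=K_{21}=K_{12}+1$. Use the probe $(w',y')$ with $(\ell_1,\ell_2)=(t_{1v},\pm t_{2v'})$, and the probe $(w,y)$ with $(\ell_1,\ell_2)=(t_{1v},\mp t_{2v'})$, all other forms being zero. Together they add $\pm t_{1v}t_{2v'}$ to $Q_1$ and no cross term to $Q_2$. They also add constant multiples of $t_{1v}^2$ to $Q_1$ and of $t_{2v'}^2$ to $Q_2$.

Include this pair for each $A_{vv'}\neq0$, with the sign of $A_{vv'}$ and with $w,w'$ multiplied by $\chi|A_{vv'}|$. For a small constant $\chi>0$, the extra squares can be offset exactly by reducing the single-company probes of each coordinate. After adding the linear term $\chi b^Tt_1$, we have a probe game with
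\[
\frac{\partial Q_1}{\partial t_{1v}}=(Ht^v)_1+\chi(At_2+b)_v,\qquad
\frac{\partial Q_i}{\partial t_{iv}}=(Ht^v)_i\quad(2\leq i\leq N'),
\]
where $t^v$ now has $N'$ entries.

Apply Lemma~\ref{lem:sim} with a constant $\xi\in(0,1)$. A $\xi$-NE of $\mc G$ gives a $17\xi$-NE $t$ of this probe game. Below, implied constants depend only on the class. Moving $t_{iv}$ a fraction $\sqrt\xi$ of the way toward $z'\in[-1,1]$ shows that
\begin{equation}\label{eq:foc}
\frac{\partial Q_i}{\partial t_{iv}}(t)\,(t_{iv}-z')\leq(17+2H_{ii})\sqrt\xi.
\end{equation}
Let $\Delta=\col(t_{iv}-\zeta_it_{1v})_{2\leq i\leq N'}$. For $i\geq2$ and $z'=\zeta_it_{1v}$, inequality~\eqref{eq:foc} reads $\Delta_i(H'\Delta)_i\leq O(\sqrt\xi)$. A matrix $H'$ with positive principal minors satisfies $\max_i\Delta_i(H'\Delta)_i>0$ for $\Delta\neq0$~\cite[Th.~3.3.4]{CPS}. By compactness, this maximum is at least a constant times $\|\Delta\|^2$. Hence $\|\Delta\|=O(\xi^{1/4})$ for every $v$.

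It follows that $(Ht^v)_1$ and $(At_2-At_1)_v$ are $O(\xi^{1/4})$. Inequality~\eqref{eq:foc} for $i=1$ now gives $(At_1+b)_v(t_{1v}-z')\leq O(\xi^{1/4})$. For a small enough constant $\xi$, the vector $z=t_1$ solves~\eqref{eq:poly}. The probes meet the boundedness assumptions of Lemma~\ref{lem:sim}, so the reduction takes polynomial time.
\end{proof}

\section{Numerical Example}\label{sec:example}

The case study of~\cite{MNG} has fleets of $460$ and $860$ vehicles and $\min_k\varepsilon[k]=10$, so we may take $\rho=86$. Theorem~\ref{th:kappa} gives
\[
\kappa^*(2,86)=\frac{93+4\sqrt{89}}{87}\approx1.503.
\]
Suppose the two companies keep the common $\varepsilon[k]$, while their estimates of revenue and of each charging price differ by a factor of up to $1.5$. The direction of the disagreement may change from one interval to the next. The planning game then has a unique NE for every horizon and every battery state. If the factor is $1.51$, the class with $\rho=86$ contains games with arbitrarily many equilibria. For five companies with the same $\rho$, the bounds give $1.19\leq\kappa^*\leq1.38$. Table~\ref{tab} shows how the two-company tolerance falls as fleets grow relative to the abandonment parameter.

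\begin{table}[ht]
\centering
\caption{Exact tolerance for two companies, rounded}\label{tab}
\begin{tabular}{c|ccccc}
$\rho$&$\to0$&$1$&$6$&$22$&$86$\\\hline
$\kappa^*(2,\rho)$&$13.93$&$8.00$&$3.57$&$2.13$&$1.50$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have characterized the classes $\class(\mc W,\rho)$ in which the charging planning game always has a unique equilibrium, for any number of companies with their own estimates. On these classes, a weighted monotonicity test is necessary as well as sufficient. For fixed rational classes, the same test separates polynomial-time approximation from PPAD-hardness. The tolerated disagreement shrinks with the number of companies, and it vanishes as the abandonment parameter becomes small relative to the fleets.

Our counterexamples use long horizons, many battery levels, and parameters that vary widely over time and across levels. The exact tolerance for a fixed small number of levels may be larger, and it remains open. Closed-loop stability of the receding-horizon policy is not addressed here.

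\end{document}
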